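\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{rem}[defi]{Remark}
\newtheorem{assumption}[defi]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\HS}{\mathrm{HS}}

\title{Near efficiency of finite order estimating functions\\
for determinantal point processes}
\author{Claude}
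\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the Fisher information of a determinantal point process (DPP)
is retained by estimating functions that are sums over subsets of at most $p$
points. For every smooth family of Hermitian kernels with norm below one, the
best such function loses at most a multiple of $e^{-c\sqrt p}$, on the scale of
the total information. The bound is uniform in the window and the dimension, and
it requires neither stationarity nor decay of the kernel. For kernels of
Whittle--Mat\'ern type the loss is at most a multiple of $e^{-cp}$, and the
exponential order is optimal. For stationary models we obtain a two step
estimator, built from finitely many joint intensities, whose moments converge and
whose asymptotic variance approaches the Cram\'er--Rao bound at these rates.
\end{abstract}

\section{Introduction}
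Determinantal point processes (DPPs), introduced by Macchi (1975), are standard
models for regular point patterns. See Soshnikov (2000) for their probability
theory and Lavancier et al.\ (2015) for their use in statistics. Their joint
intensities are explicit determinants. Their likelihood involves a Fredholm
determinant and a resolvent on the observation window, and in practice it has to
be approximated (Lavancier et al., 2015; Poinas and Lavancier, 2023).

Much of the inference for DPPs therefore rests on joint intensities. Examples are
minimum contrast estimation (Biscio and Lavancier, 2017), the composite
likelihood of Guan (2006) and the estimating functions of Lavancier et al.\
(2021). Fujimori et al.\ (2019) observed that a DPP admits a composite likelihood
of every order $p$, and studied the moment convergence of its maximizer. They
suggested that higher orders may help with parameters that pairs estimate poorly,
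such as the shape of the Cauchy kernel. This raises the question of how much
information is available at order $p$. Optimal estimating functions of orders one
and two are characterized by integral equations (Guan et al., 2015; Deng et al.,
2017). However, we know of no bound, at any order, on the gap between their
information and the Fisher information. The difficulty is that $p$ stays fixed
while the number of observed points grows, and the score couples all the points.

In this paper we bound this gap. Let $\cI$ be the Fisher information and
$\cI^{(p)}$ the largest Godambe information of order $p$. If the kernels have
operator norm at most $\kappa<1$, then Theorem \ref{main} gives
\[
0\preceq\cI-\cI^{(p)}\preceq
C(1-\kappa)^{-3}e^{-c\sqrt{(1-\kappa)p}}\,\cJ
\]
with absolute constants $C,c>0$. The matrix $\cJ$ is explicit. For a stationary
DPP with spectral density $f_\theta$ on a window $D$, it equals
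$|D|\int\partial_\theta f_\theta\,\partial_\theta f_\theta^\top/f_\theta$.
For spectral densities of Whittle--Mat\'ern type the rate improves to $e^{-cp}$
(Theorem \ref{exp}), which is optimal up to the value of $c$ (Theorem
\ref{lower}). Theorem \ref{moment} turns these bounds into estimators. Relative
efficiency $1-\varepsilon$ is reached with $p=O(\log^2(1/\varepsilon))$, and with
$p=O(\log(1/\varepsilon))$ in the Whittle--Mat\'ern case.

The proof starts from the fact that the observed process is an independent
thinning of a denser DPP. Its score is thus a conditional expectation given a
thinned sample. We show that every such conditional expectation is close to a
statistic of low order (Proposition \ref{approx}(ii)).

Several tools come from earlier work. Lemma \ref{poincare} is an instance of the
Bochner method of Boudou et al.\ (2006) and Kondratiev et al.\ (2013); see also
Chen and Wang (2026). Proposition \ref{approx}(i) is the thinning counterpart of
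an estimate for Gaussian noise. That estimate rests on the heat flow analysis of
Klartag and Putterman (2023), and its use for polynomial approximation is due to
Bizeul and Klartag (see Bizeul, 2026) and Chandrasekaran et al.\ (2026). It leads
to a squared error of order $1/p$ for functions of finite Dirichlet energy. It
does not give our rates directly, because the score is a conditional expectation
in the opposite direction. The main new step is to reverse the direction, by an
off-diagonal estimate and a weighted energy inequality. For this we use a Palm
version of the Appell polynomials, which also appear in work on log-concave
measures (Balasubramanian and Kasiviswanathan, 2026).

Section \ref{setup} contains the model and basic inequalities. The general bound
is proved in Section \ref{order}, and the exponential bounds in Section
\ref{stat}. Section \ref{est} treats the estimator, and Section \ref{ex} the
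usual parametric families.

We write $|S|$ for the cardinality of a finite set and $|D|$ for the volume of a
window. The Loewner order is $\preceq$, and $\|\cdot\|_{\HS}$ is the
Hilbert--Schmidt norm. For a real or operator valued function $F$ of finite
sets, put
\[
\nabla_SF(Y)=\sum_{J\subset S}(-1)^{|S\setminus J|}F(Y\cup J),\qquad
\nabla_x=\nabla_{\{x\}},\quad\nabla_{xy}=\nabla_{\{x,y\}}.
\]

\section{Determinantal point processes}\label{setup}
Let $D\subset\R^d$ be a Borel set. Integrals over the finite subsets of $D$ are
defined by
$\int F(Y)dY=\sum_{m\ge0}\frac1{m!}\int_{D^m}F(\{x_1,\dots,x_m\})\,dx$.
They satisfy
$\int\sum_{S\subset Y}F(S,Y\setminus S)\,dY=\iint F(S,Y)\,dS\,dY$.
We write $X\sim DPP(K)$ if, for all $g\ge0$,
\[
\E\sum_{S\subset X}g(S)=\int g(S)\rho(S)\,dS,\qquad
\rho(S)=\det[K](S):=\det\big(K(x,y)\big)_{x,y\in S}.
\]
Throughout, $K$ is a positive semidefinite trace class operator on $L^2(D)$ with
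$\|K\|<1$. Then $X$ has the density
\[
j(Y)=\frac{\det[L](Y)}{\det(I+L)},\qquad L=K(I-K)^{-1},
\]
and every positive semidefinite trace class $L$ arises in this way (Macchi, 1975;
Georgii and Yoo, 2005). We call $L$ the likelihood kernel. Write
$L=\Psi^*\Psi$, where $\Psi g=\int_Dg(x)\psi_x\,dx$ is a Hilbert--Schmidt
operator into a separable Hilbert space $\mathfrak H$, so that
$L(x,y)=\langle\psi_x,\psi_y\rangle$. Let $Q_Y$ be the orthogonal projection onto
$\{\psi_y:y\in Y\}^\perp$, and put
\[
L^Y(x,y)=\langle Q_Y\psi_x,Q_Y\psi_y\rangle,\qquad
c(S|Y)=\det[L^Y](S)\le\prod_{x\in S}L(x,x).
\]
Then $j(Y\cup S)=j(Y)c(S|Y)$, and hence
\begin{equation}\label{gnz}
\E\sum_{S\subset X}F(S,X\setminus S)=\E\int c(S|X)F(S,X)\,dS.
\end{equation}
The reduced Palm law at $J$ has density $j(J\cup\cdot)/\rho(J)$. It is the DPP
with likelihood kernel $L^J$. Its expectation is denoted by $\E^J$, and its joint
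intensities are $\rho^J(T)=\rho(J\cup T)/\rho(J)$.

The thinning $X_t$ keeps each point of $X$ independently with probability $t$.
It is a $DPP(tK)$. Given $X_t=Y$, the set $X\setminus X_t$ has density
proportional to $(1-t)^{|W|}j(Y\cup W)$, so it is the DPP with likelihood kernel
$(1-t)L^Y$. Given $X$, the Walsh functions
\[
\chi_S=\prod_{x\in S}\frac{1_{\{x\in X_t\}}-t}{\sqrt{t(1-t)}},\qquad S\subset X,
\]
form an orthonormal basis of the functions of $X_t$.

If $L$ has finite rank, then $|X|$ is bounded. In general, replace $\psi_x$ by its
projection onto the first $N$ vectors of an orthonormal basis of $\mathfrak H$.
The Gram determinants increase with $N$, so the resulting densities satisfy
\begin{equation}\label{rank}
j_N\to j\ \text{ pointwise},\qquad j_N\le(1+o(1))\,j\ \text{ uniformly}.
\end{equation}

Put $\cE(F,G)=\E\int c(x|X)\nabla_xF(X)\nabla_xG(X)\,dx$.
\begin{lem}\label{poincare}
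For every square integrable $F$, we have $\Var F(X)\le\cE(F,F)$.
\end{lem}
\begin{proof}
By \eqref{rank} we may assume that $L$ has finite rank. The operators
\[
\sA F(Y)=\sum_{x\in Y}\nabla_xF(Y\setminus x),\qquad
\sB F(Y)=\int c(x|Y)\nabla_xF(Y)\,dx
\]
are then bounded on $L^2(j)$, and \eqref{gnz} gives
$\cE(F,G)=\E[F(\sA-\sB)G]$. Write $c_{xy}=c(\{x,y\}|X)$, which equals
$c(x|X)c(y|X)-|L^X(x,y)|^2$, and set
\begin{align*}
e_1&=\cE(F,F), & e_2&=\E\iint c_{xy}(\nabla_{xy}F)^2\,dx\,dy,\\
e_3&=\E\iint c_{xy}\nabla_xF\,\nabla_{xy}F\,dx\,dy, &
e_4&=\E\iint|L^X(x,y)|^2\nabla_xF\,\nabla_yF\,dx\,dy.
\end{align*}
The Schur product theorem gives $e_4\ge0$. Using \eqref{gnz},
$\nabla_x\sA=(\sA+1)\nabla_x$ and $c(x|X)c(y|X\cup x)=c_{xy}$, we find
\begin{equation}\label{bochner}
\cE(F,\sA F)=e_1+e_2+e_3,\quad\cE(F,\sB F)=e_3-e_4,\quad
\|(\sA-\sB)F\|^2=e_1+e_2+e_4.
\end{equation}
Thus $(\sA-\sB)^2\succeq\sA-\sB\succeq0$, and the spectrum of $\sA-\sB$ avoids
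$(0,1)$. If $\cE(F,F)=0$, then removing the points one at a time gives
$F(X)=F(\emptyset)$ a.s. So the null space consists of the constants.
\end{proof}

\begin{lem}\label{disjoint}
If $\|K\|\le\kappa<1$ and $A_1,\dots,A_k\subset D$ are disjoint, then
\[
\Var\sum_iF_i(X\cap A_i)\le\frac2{1-\kappa}\sum_i\Var F_i(X\cap A_i).
\]
\end{lem}
\begin{proof}
Write $X=Z_t$, with $t=(1+\kappa)/2$ and $Z\sim DPP(K/t)$. The summands are
independent given $Z$, and $h_i(Z)=\E[F_i|Z]$ depends only on $Z\cap A_i$. For
$x\in Z$, the difference $h_i(Z)-h_i(Z\setminus x)$ is $\sqrt{t/(1-t)}$ times the
Walsh coefficient of $F_i$ at $\{x\}$. Lemma \ref{poincare}, \eqref{gnz} and
Bessel's inequality give
$\Var\sum_ih_i\le\frac t{1-t}\sum_i\E\Var(F_i|Z)$. Adding
$\sum_i\E\Var(F_i|Z)$ proves the claim.
\end{proof}

We now introduce a parameter $\theta$ in an open subset of $\R^q$.
\begin{assumption}\label{model}
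We have $K_\theta=\Phi_\theta^*\Phi_\theta$ and $\|K_\theta\|\le\kappa<1$, where
$\Phi_\theta:L^2(D)\to\mathfrak H$ is continuously differentiable in $\theta$ for
the Hilbert--Schmidt norm.
\end{assumption}
Define the $q\times q$ matrix $\cJ$ by
$\cJ_{ik}=4\re\langle\partial_{\theta_i}\Phi_\theta,
\partial_{\theta_k}\Phi_\theta\rangle_{\HS}$.
Take $\Psi_\theta=\Phi_\theta(I-K_\theta)^{-1/2}$. Then
$j_\theta=|\Omega_\theta|^2$, where
\[
\Omega_\theta(x_1,\dots,x_m)=\det(I+L_\theta)^{-1/2}\,
\psi_{x_1}\wedge\dots\wedge\psi_{x_m}.
\]
The $m$-fold wedge product is an $m$-linear map of $\Psi$ into $L^2(dY)$, with norm
at most $1/\sqrt{m!}$. Hence $b^{|Y|}\Omega_\theta(Y)$ is continuously
differentiable in $L^2(dY)$ for every $b>0$. The score and the Fisher information
are
\[
s=\partial_\theta\log j_\theta
=2\re\langle\Omega_\theta,\partial_\theta\Omega_\theta\rangle/|\Omega_\theta|^2,
\qquad\cI=\E_\theta[ss^\top].
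\]
We have $\partial_\theta\E_\theta U=\E_\theta[Us]$ whenever $|U(Y)|\le Cb^{|Y|}$.
Below, a dot denotes the derivative in a direction $a\in\R^q$.

\begin{lem}\label{score}
The score $a^\top s$ is a real linear function of $\dot\Psi$, and
\[
a^\top\cI a\le4\|\dot\Psi\|_{\HS}^2\le(1-\kappa)^{-3}a^\top\cJ a.
\]
\end{lem}
\begin{proof}
Linearity is clear. The number $z=\langle\Omega,\dot\Omega\rangle_{L^2}$ is
imaginary, so replacing $\dot\Omega$ by $\dot\Omega-z\Omega$ does not change the
score. Hence $a^\top\cI a\le4(\|\dot\Omega\|^2-|z|^2)$. By Fredholm's expansion,
the last bracket is the mixed second derivative of
$\log\det(I+\Psi_\theta^*\Psi_{\theta'})$ at $\theta'=\theta$. This equals
\[
\tr\big[(I+L)^{-1}\dot\Psi^*(I+\Psi\Psi^*)^{-1}\dot\Psi\big]
\le\|\dot\Psi\|_{\HS}^2.
\]
Finally, write $(1-u)^{-1/2}=\sum_nb_nu^n$, so that
$\Psi=\sum_nb_n\Phi(\Phi^*\Phi)^n$. Then
$\|\dot\Psi\|_{\HS}\le\sum_n(2n+1)b_n\kappa^n\|\dot\Phi\|_{\HS}
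=(1-\kappa)^{-3/2}\|\dot\Phi\|_{\HS}$.
\end{proof}

\section{Estimating functions of finite order}\label{order}
\subsection{Information of order $p$}
A statistic of order $p$ is a function of the form
\begin{equation}\label{U}
U(X)=\sum_{S\subset X,\ |S|\le p}g(S).
\end{equation}
The composite likelihood score of Fujimori et al.\ (2019) and the estimating
functions of Lavancier et al.\ (2021) have this form. Let $\cU_p$ be the space of
square integrable statistics of order $p$. The weight $g$ is recovered as
$g(S)=\nabla_SU(\emptyset)$. This formula and the bound
$j(Y\cup S)\le j(Y)\prod_{x\in S}L(x,x)$ show that $g\mapsto U$ is an isomorphism
of $L^2(\{|S|\le p\},j\,dS)$ onto $\cU_p$. So $\cU_p$ is closed in $L^2(j)$, and
the statistics with bounded weights are dense in it.

\begin{defi}
The information of order $p$ is $\cI^{(p)}=\E_\theta[s^{(p)}s^{(p)\top}]$, where
$s^{(p)}$ is the componentwise orthogonal projection of $s$ onto $\cU_p$.
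\end{defi}
The Godambe information $\E[sU^\top](\Var U)^{-1}\E[Us^\top]$ of an estimating
function $U$ is the covariance of the projection of $s$ onto the span of the
centered components of $U$. Therefore $\cI^{(p)}$ is the largest Godambe
information of order $p$, and
\begin{equation}\label{loss}
a^\top(\cI-\cI^{(p)})a=\dist(a^\top s,\cU_p)^2 .
\end{equation}

\begin{thm}\label{main}
There are absolute constants $C,c>0$ such that, under Assumption \ref{model},
for every $\theta$ and every $p\ge1$,
\[
0\preceq\cI-\cI^{(p)}\preceq
C(1-\kappa)^{-3}\exp\big(-c\sqrt{(1-\kappa)p}\,\big)\,\cJ .
\]
\end{thm}
We deduce this from part (ii) of the next proposition. Each distance in it is
taken under the law of the process on which we condition.

\begin{prop}\label{approx}
Let $Z$ be a DPP as in Section \ref{setup}, let $0<t<1$, and let $H$ be square
integrable. Then, with absolute constants $C,c>0$,
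\begin{itemize}
\item[(i)] $\dist\big(\E[H(Z_t)|Z],\cU_p\big)^2\le t^{p+1}\,\E H(Z_t)^2$;
\item[(ii)] $\dist\big(\E[H(Z)|Z_t],\cU_p\big)^2\le
Ce^{-c\sqrt{(1-t)p}}\,\E H(Z)^2$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Let $t=(1+\kappa)/2$ and $Z\sim DPP(K_\theta/t)$, so that $X=Z_t$. Let $s_Z$ be
the score of $Z$. For bounded $U$ we have
$\E[U(X)s]=\partial_\theta\E U(X)=\E[U(X)s_Z]$, and so $s=\E[s_Z|X]$. Lemma
\ref{score}, applied to $\Phi_\theta/\sqrt t$, gives
$\E(a^\top s_Z)^2\le16(1-\kappa)^{-3}a^\top\cJ a$. Now use \eqref{loss} and
Proposition \ref{approx}(ii).
\end{proof}

\subsection{Thinning of DPPs}
We now prove Proposition \ref{approx}. Until the last proof of this section, the
likelihood kernel $L$ of $Z$ has finite rank.

\begin{lem}\label{decay}
If $G(Z)\perp\cU_p$ and $G_t(Y)=\E[G(Z)|Z_t=Y]$, then
$\E G_t(Z_t)^2\le t^{p+1}\E G(Z)^2$.
\end{lem}
\begin{proof}
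Put
\[
\mu_t(Y)=\int(1-t)^{|W|}j(Y\cup W)\,dW,\qquad
\nu_t(Y)=\int(1-t)^{|W|}(Gj)(Y\cup W)\,dW.
\]
The density of $Z_t$ is $t^{|Y|}\mu_t(Y)$, and $G_t=\nu_t/\mu_t$. We have
$j\le\mu_t\le e^{\tr L}j$. The functions $\mu_t/j$ and $\nu_t/j$ are polynomials
in $t$ with coefficients in $L^\infty(j)$ and $L^2(j)$, respectively. So $G_t$ is
smooth in $L^2(j)$, which justifies the differentiations below.

Let $\varphi(t)=\E G_t(Z_t)^2=\int t^{|Y|}\nu_t^2/\mu_t\,dY$. We may assume
$G\ne0$. Then $\varphi>0$, because $\nu_t=Gj$ at the largest cardinality where
$Gj\ne0$. The orthogonality assumption says that $\nu_0(Y)=0$ for $|Y|\le p$.
Since $\nu_t(Y)=\int(-t)^{|W|}\nu_0(Y\cup W)\,dW$, it follows that
$\varphi(t)=O(t^{p+1})$ as $t\to0$.

Use the notation of Lemma \ref{poincare} for the process $Z_t$ and $F=G_t$. From
$\partial_t\mu_t(Y)=-\int\mu_t(Y\cup x)\,dx$ and the same identity for $\nu_t$, we
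get
\[
t\partial_tG_t=-\sB G_t,\qquad
t\partial_t\,\E H(Z_t)=\E\,\sB H(Z_t)\quad\text{for fixed }H.
\]
Hence $t\varphi'=\E[\sB(G_t^2)-2G_t\sB G_t]=e_1$. Next,
\[
e_1=\iint t^{|Y|+1}\mu_t(Y\cup x)\,(\nabla_xG_t(Y))^2\,dx\,dY.
\]
Applying $t\partial_t$ to the density here gives
$e_1+\E\iint c_{xy}\nabla_y[(\nabla_xG_t)^2]=e_1+2e_3+e_2$. Applying it to $G_t$
gives $-2\cE(G_t,\sB G_t)$. By \eqref{bochner} and the Cauchy--Schwarz inequality,
\[
te_1'=e_1+e_2+2e_4\ge\|(\sA-\sB)G_t\|^2\ge e_1^2/\varphi.
\]
Thus $u\mapsto\log\varphi(e^u)-(p+1)u$ is convex on $(-\infty,0]$. It is bounded
above as $u\to-\infty$, so it is nondecreasing.
\end{proof}

\begin{lem}\label{appell}
If $h(J)=\E^JH(J\cup Z)$, then for every $m\ge0$,
\[
\int_{|S|=m}\rho(S)\,(\nabla_Sh(\emptyset))^2\,dS\le m!\,\E H(Z)^2.
\]
\end{lem}
\begin{proof}
For a bounded function $g$ supported on $\{|S|=m\}$, define
\[
A_g(Z)=\sum_{J\subset Z}\int(-1)^{|T|}g(J\cup T)\rho^J(T)\,dT.
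\]
The definition of the Palm law gives
$\E[HA_g]=\int g(S)\rho(S)\nabla_Sh(\emptyset)\,dS$. By duality it suffices to show
$\E A_g^2\le m!\int g^2\rho\,dS$. We use induction on $m$, for all DPPs of finite
rank at once. The case $m=0$ is trivial. For $m\ge1$, the choice $H=1$ gives
$\E A_g=0$. Also, $\nabla_xA_g$ is the statistic $A_{g(x\cup\cdot)}$ of the Palm
process at $x$. By Lemma \ref{poincare},
\[
\E A_g^2\le\int\rho(x)\E^x(\nabla_xA_g)^2dx
\le(m-1)!\iint(g^2\rho)(x\cup T)\,dT\,dx=m!\int g^2\rho\,dS.\qedhere
\]
\end{proof}

Let $\mathcal W$ be the Hilbert space of functions $h(Z,S)$, $S\subset Z$, with
$\|h\|^2=\E\sum_{S\subset Z}h(Z,S)^2$. Let $\sN$ be multiplication by $|S|$. For
each $t$, the Walsh expansion identifies $L^2(Z,Z_t)$ with $\mathcal W$. The
functions of $Z$ alone correspond to the null space of $\sN$. The functions of
$Z_t$ alone correspond to a closed subspace, which depends on $t$. Let
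$\Pi=\E[\,\cdot\,|Z_t]$ be the orthogonal projection onto it.

\begin{lem}\label{band}
There is an absolute constant $C_1\ge1$ such that
$\|v(\sN)\Pi v(\sN)^{-1}\|\le C_1$ for every $t\in(0,1)$ and every positive
function $v$ satisfying
\[
v(k)/v(l)\le\big(1+|\sqrt k-\sqrt l|\big)\,e^{|\sqrt k-\sqrt l|/32},
\qquad k,l=0,1,2,\dots
\]
\end{lem}
\begin{proof}
For $H=H(Z,Y)$, let $\nabla$ act on the second argument. The Walsh expansion gives
\[
\alpha_m(H)^2:=\frac1{m!}\,\E\sum_{S\subset Z\setminus Z_t,\ |S|=m}
(\nabla_SH(Z,Z_t))^2
=\frac{t^{-m}}{m!}\Big\langle H,\binom{\sN}{m}H\Big\rangle .
\]
We first show that
\begin{equation}\label{sobolev}
\alpha_m(\Pi H)\le\sum_{i=0}^m\alpha_i(H).
\end{equation}
Let $\E_Y$ and $\rho_Y$ refer to the DPP $W=Z\setminus Z_t$ given $Z_t=Y$. Its
Palm law at $J$ has likelihood kernel $(1-t)L^{Y\cup J}$, and therefore
$\Pi H(Y\cup J)=\E_Y^JH(Y\cup J\cup W,Y\cup J)$. Inserting
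$H(Z,Y\cup J)=\sum_{T\subset J}\nabla_TH(Z,Y)$, we obtain
\[
\nabla_S\Pi H(Y)=\sum_{T\subset S}\nabla_{S\setminus T}h_T(\emptyset),\qquad
h_T(J)=\E_Y^{T\cup J}\big[\nabla_TH(Y\cup T\cup J\cup W,Y)\big].
\]
Apply the Cauchy--Schwarz inequality, and then Lemma \ref{appell} to the law
$\E_Y^T$:
\begin{align*}
&\int_{|S|=m}\rho_Y(S)\Big(\sum_{T\subset S,\,|T|=i}
\nabla_{S\setminus T}h_T(\emptyset)\Big)^2dS\\
&\qquad\le\binom mi(m-i)!\int_{|T|=i}\rho_Y(T)\,
\E_Y^T\big[\nabla_TH(Y\cup T\cup W,Y)^2\big]\,dT.
\end{align*}
The expectation of the right side over $Y$ is $m!\,\alpha_i(H)^2$. Minkowski's
inequality now gives \eqref{sobolev}.

Let $1\le a<b$ be integers, let $m=\lfloor a/2\rfloor$, and let $H$ be a unit
vector supported on $\{\sN<a^2\}$. Then $\alpha_i(H)\le t^{-i/2}a^i/i!$, and these
bounds at least double at each step up to $i=m$. Hence
$\alpha_m(\Pi H)\le2t^{-m/2}a^m/m!$. For $k\ge b^2$ we have
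$\binom km\ge(b^2-m)^m/m!\ge(ab)^m/m!$. Therefore
\[
\|1_{\{\sN\ge b^2\}}\Pi1_{\{\sN<a^2\}}\|\le2(a/b)^{m/2}
\le2e^{-(b-a)(a-1)/(4b)}.
\]
If $b\le2a$, this is at most $3e^{-(b-a)/8}$. If $b>2a$, increase $a$ to
$\lceil b/2\rceil$ to get the bound $3e^{-(b-a)/16}$. Since $\Pi$ is an
orthogonal projection, the shells $E_a=1_{\{a^2\le\sN<(a+1)^2\}}$ satisfy
$\|E_b\Pi E_a\|\le4e^{-|a-b|/16}$ for all $a,b\ge0$. Schur's test proves the lemma
with $C_1=4\sum_{i\in\mathbb Z}(2+|i|)e^{(1-|i|)/32}$.
\end{proof}

\begin{lem}\label{reverse}
If $G(Z_t)\perp\cU_p$ and $\E G(Z_t)^2=1$, then
$\|\E[G(Z_t)|Z]\|^2\le Ce^{-c\sqrt{(1-t)p}}$ with absolute constants $C,c>0$.
\end{lem}
\begin{proof}
Put $\ell=(1-t)(p+1)$. We may assume $\ell\ge1$. Couple the thinnings so that
$Z_{u'}$ is a thinning of $Z_u$ for $u'<u$, and use the time
$\tau=\frac12\log\frac u{1-u}$. Let $\tau_1$ correspond to $u=t$. For
$\tau\le\tau_1$, let $V_\tau\subset\mathcal W$ be the space of functions of $Z_u$,
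let $\Pi_\tau$ be the projection onto it, and let $g_\tau\in V_\tau$ represent
$\E[G(Z_t)|Z_u]$. The curve $g_\tau$ is smooth, by the formulas in the proof of
Lemma \ref{decay}. Apply that lemma to the DPP $Z_t$. Since
$d\log u/d\tau\ge2(1-t)$,
\begin{equation}\label{small}
\|g_\tau\|^2\le(u/t)^{p+1}\le e^{-2\ell(\tau_1-\tau)}.
\end{equation}

Let $\sigma<\tau$ correspond to $u'<u$. Conditioning on $(Z,Z_u)$ sends the Walsh
function $\chi_S$ of $Z_{u'}$ to $e^{-(\tau-\sigma)|S|}$ times that of $Z_u$. It
also sends functions of $Z_{u'}$ to functions of $Z_u$. Hence
\[
e^{-(\tau-\sigma)\sN}g_\sigma\in V_\tau,\qquad
\langle g_\tau,e^{-(\tau-\sigma)\sN}h\rangle=\langle g_\sigma,h\rangle
\quad(h\in V_\sigma).
\]
Differentiate the first relation in $\sigma$ and the second in $\tau$, both at
$\sigma=\tau$. This gives $g_\tau'+\sN g_\tau\in V_\tau$ and
$g_\tau'-\sN g_\tau\perp V_\tau$. Consequently
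\begin{equation}\label{ode}
g_\tau'=(2\Pi_\tau-1)\sN g_\tau,\qquad
\frac d{d\tau}\|g_\tau\|^2=2\langle g_\tau,\sN g_\tau\rangle\ge0.
\end{equation}

Set $\delta=1/(128C_1\sqrt\ell)$ and $\sN_1=\sN+1$. For $0\le r\le\delta$, write
\[
g=g_{\tau_1-\delta+r},\qquad y(r)=\|g\|^2,\qquad
\omega=\exp\big(-2C_1r\min(\sN_1,\ell)\big).
\]
The function $x\mapsto\min(x^2+1,\ell)$ has Lipschitz constant at most
$2\sqrt\ell$. So Lemma \ref{band} applies to $v=\omega\sN_1^{-1/2}$, and
\[
\langle\omega g,\omega\Pi\sN g\rangle
=\langle\sN_1^{1/2}\omega g,(v\Pi v^{-1})v\sN g\rangle
\le C_1\|\sN_1^{1/2}\omega g\|^2.
\]
Together with \eqref{ode}, this yields
\begin{align*}
\frac d{dr}\|\omega g\|^2
&\le4C_1\big\langle\omega g,(\sN_1-\min(\sN_1,\ell))\,\omega g\big\rangle\\
&\le4C_1e^{-4C_1\ell r}\langle g,\sN g\rangle=2C_1e^{-4C_1\ell r}y'(r).
\end{align*}
Integrate over $[0,\delta/2]$ and $[\delta/2,\delta]$ separately. By
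\eqref{small}, at $r=\delta$ we have
\[
\|\omega g\|^2\le y(0)+2C_1y(\delta/2)+2C_1e^{-2C_1\ell\delta}
\le(1+4C_1)e^{-\sqrt\ell/(128C_1)}.
\]
The component of $g_{\tau_1}$ in the null space of $\sN$ is $\E[G(Z_t)|Z]$. On that
space $\omega=e^{-2C_1\delta}\ge e^{-1/64}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{approx}]
For finite rank, (i) and (ii) are the duals of Lemmas \ref{decay} and
\ref{reverse}. In general we may assume that $H$ is bounded, and we use
\eqref{rank}. Let $F$ be the conditional expectation in question, and $\epsilon^2$
the asserted bound. For the rank $N$ model, let $F_N$ be the corresponding
conditional expectation and $U_N$ its best approximation of order $p$. Let $r_N$
be the likelihood ratio of the conditioning process with respect to the original
model. By dominated convergence, $r_N\to1$ and $F_N\to F$ a.s.

Fix $\eta\in(0,1)$ and put $d_N=(F_N-U_N)1_{\{r_N\ge\eta\}}$. Then
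$\limsup_N\E d_N^2\le\epsilon^2/\eta$. By Mazur's lemma, there are convex
combinations of $d_N,d_{N+1},\dots$ which converge in $L^2$ and a.s.\ to some $d$
with $\E d^2\le\epsilon^2/\eta$. The same combinations of the $U_N$ converge a.s.\
to $F-d$. Their weights converge too, since $g(S)=\nabla_SU(\emptyset)$. Thus
$F-d\in\cU_p$. Let $\eta\to1$.
\end{proof}

\section{Information loss for stationary DPPs}\label{stat}
Hereafter $D$ is bounded and
\[
K_\theta(x,y)=C_\theta(x-y)=\int_{\R^d}f_\theta(\xi)e^{2\pi i(x-y)\cdot\xi}d\xi .
\]
\begin{assumption}\label{spectral}
We have $0\le f_\theta\le\kappa<1$ and $f_\theta\neq0$ in $L^1(\R^d)$. The map
$\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable into $L^2(\R^d)$.
\end{assumption}
Take $\mathfrak H=L^2(\R^d)$, $k_x(\xi)=\sqrt{f_\theta(\xi)}e^{-2\pi ix\cdot\xi}$
and $\Phi_\theta g=\int_Dg(x)k_x\,dx$. Then Assumption \ref{model} holds, and
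\[
\cJ=|D|\,\bar\cJ(\theta),\qquad
\bar\cJ(\theta)=4\int\partial_\theta\sqrt{f_\theta}\,
\big(\partial_\theta\sqrt{f_\theta}\big)^\top d\xi .
\]
So Theorem \ref{main} bounds the loss per unit volume, uniformly in $D$. We also
have $\psi_x=M_D^{1/2}k_x$, where $M_D=(I-\Phi_\theta\Phi_\theta^*)^{-1}$ satisfies
$I\preceq M_D\preceq(1-\kappa)^{-1}I$.

\subsection{Exponential rate}
\begin{thm}\label{exp}
Suppose that Assumption \ref{spectral} holds and that
\begin{equation}\label{matern}
\gamma^{-1}\le(1+|\xi|^2)^\sigma f_\theta(\xi)\le\gamma,\qquad\xi\in\R^d,
\end{equation}
for some $\sigma>d/2$ and $\gamma\ge1$. Then, at this $\theta$,
\[
\cI-\cI^{(p)}\preceq Ce^{-cp}\,|D|\,\bar\cJ(\theta)
\]
for all $p$ and $D$. The constants $C,c>0$ depend only on $d,\sigma,\gamma,\kappa$,
and are locally uniform in $\sigma$.
\end{thm}
\begin{proof}
\emph{Step 1.} Let $F(Y)=\sum_{S\subset Y}g(S)$ be any statistic, and put
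$H(Y)=\sum_{S\subset Y}t^{-|S|}g(S)$ with $t=1/(1+w)$, $w>0$. Then
$\E[H(X_t)|X]=F(X)$. The Walsh coefficient of $H(X_t)$ at $S$ is
$w^{|S|/2}\nabla_SF(X\setminus S)$. Proposition \ref{approx}(i) and \eqref{gnz}
give
\begin{equation}\label{bernstein}
\dist(F,\cU_p)^2\le(1+w)^{-p-1}\,\E\int w^{|S|}c(S|X)(\nabla_SF(X))^2\,dS.
\end{equation}

\emph{Step 2.} Fix a finite set $Y$. Let $\mathcal R(J)$ be the span of
$\{Q_Y\psi_x:x\in J\}$, and $P(J)$ the projection onto it. Call nonempty finite
sets $J_1,\dots,J_k$ separated if their mutual distances exceed $1$. We claim that
then
\begin{equation}\label{riesz}
\|v\|^2\le C_0\sum_i\|P(J_i)v\|^2,\qquad v\in\mathcal R(J_1\cup\dots\cup J_k),
\end{equation}
where $C_0=C_0(d,\sigma,\gamma,\kappa)$.

By \eqref{matern}, the map $v\mapsto u_v$, with $u_v(x)=\langle\psi_x,v\rangle$ for
$x\in\R^d$, is an isomorphism of $\mathfrak H$ onto the Sobolev space
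$H^\sigma(\R^d)$. Its constants depend only on $\gamma$ and $\kappa$. Let
$\zeta_i$ be the indicator of the $1/4$-neighborhood of $J_i$, mollified at scale
$1/8$. These functions have disjoint supports and uniformly bounded derivatives,
and $\zeta_i=1$ on $J_i$. So $(u_i)\mapsto\sum_i\zeta_iu_i$ is uniformly bounded
from $\ell^2(H^\sigma)$ to $H^\sigma$. This follows from Leibniz' rule for integer
$\sigma$ and from interpolation otherwise. Define $v'$ by
$u_{v'}=\sum_i\zeta_iu_{P(J_i)v}$. Both $u_{v'}$ and $u_v$ vanish on $Y$, and they
agree on each $J_i$. Hence $v'-v\perp v$ and $\|v\|\le\|v'\|$, which proves
\eqref{riesz}.

\emph{Step 3.} Put
\[
\Delta(J_1,\dots,J_k)=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}
Q_{Y\cup\bigcup_{i\in A}J_i}.
\]
For $k\ge1$, its range lies in $\mathcal R(J_1\cup\dots\cup J_k)$. The projection
$P(J_i)$ annihilates the terms with $i\in A$. For separated sets, \eqref{riesz}
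therefore gives
\begin{equation}\label{recursion}
\|\Delta(J_1,\dots,J_k)v\|^2\le C_0\sum_i\|P(J_i)\Delta((J_l)_{l\ne i})v\|^2.
\end{equation}

Join two points when their distance is at most $1$, and let $B_1,\dots,B_k$ be the
connected components of $S$. Then $\nabla_SQ_Y$ is a signed sum of the operators
$\Delta(J_1,\dots,J_k)$ over $\emptyset\ne J_i\subset B_i$. This sum has at most
$2^{|S|}$ terms. Fischer's inequality gives $c(S|Y)\le\prod_ic(B_i|Y)$. Let
$\mathfrak m$ be the measure $(4w)^{|B|}c(B|Y)\,dB$ on connected sets $B$, times
counting measure on the nonempty $J\subset B$. Then
\begin{gather*}
\int_{S\ne\emptyset}(2w)^{|S|}c(S|Y)\|(\nabla_SQ_Y)v\|^2dS\le\sum_{k\ge1}\beta_k,\\
\beta_k=\frac1{k!}\int_{J_1,\dots,J_k\ \rm separated}
\|\Delta(J_1,\dots,J_k)v\|^2\,d\mathfrak m^{\otimes k}.
\end{gather*}

Let $\lambda=(1-\kappa)^{-1}\int f_\theta$, so that $\|\psi_x\|^2\le\lambda$. If
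$c(B|Y)>0$, then $c(B|Y)\|P(B)v\|^2$ is the quadratic form of the adjugate of
$[L^Y](B)$ at the vector $(\langle\psi_x,Q_Yv\rangle)_{x\in B}$. This adjugate is
positive definite with trace at most $|B|\lambda^{|B|-1}$. By Cayley's formula,
the connected $n$-point sets containing a given point have measure at most
$n^{n-2}b_d^{n-1}/(n-1)!\le(eb_d)^{n-1}$, where $b_d$ is the volume of the unit
ball. Since $P(J)\preceq P(B)$, we obtain, for every $v$,
\[
\int\|P(J)v\|^2d\mathfrak m\le\eta\,\|\Psi^*Q_Yv\|^2,\qquad
\eta=\sum_{n\ge1}n(8w)^n(eb_d\lambda)^{n-1}.
\]
Choose $w$ so small that $\eta\le1$ and $C_0\eta\,\kappa/(1-\kappa)\le1/2$. Then
$\beta_1\le\|\Psi^*Q_Yv\|^2$. Since $\|\Psi\|^2\le\kappa/(1-\kappa)$, inequality
\eqref{recursion} gives $\beta_k\le\beta_{k-1}/2$. Therefore
\begin{equation}\label{sum}
\int_{S\ne\emptyset}(2w)^{|S|}c(S|Y)\|(\nabla_SQ_Y)v\|^2dS\le2\|\Psi^*Q_Yv\|^2.
\end{equation}

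\emph{Step 4.} Suppose first that $\dot\Psi=T\Psi$ with $T$ of finite rank.
Differentiating $\log j$ gives the score
\[
F=2\re\tr\big[T\big(I-Q_X-\Psi(I+L)^{-1}\Psi^*\big)\big].
\]
It has mean zero for every $T$, so
$\E(I-Q_X)=\Psi(I+L)^{-1}\Psi^*\preceq\Psi\Psi^*$. It follows that
\[
\E\|\Psi^*Q_Xv\|^2\le2\|\Psi^*v\|^2+2\|\Psi\|^2\,\E\|(I-Q_X)v\|^2
\le\frac2{1-\kappa}\|\Psi^*v\|^2.
\]
For $S\ne\emptyset$ the operator $\nabla_SQ_X$ has rank at most $|S|\le2^{|S|}$.
Hence $(\nabla_SF)^2\le4\cdot2^{|S|}\|(\nabla_SQ_X)T^*\|_{\HS}^2$. Sum \eqref{sum}
over $v=T^*e$, where $e$ runs through an orthonormal basis, and use Lemma
\ref{score} for $S=\emptyset$. Then \eqref{bernstein} gives
\[
\dist(F,\cU_p)^2\le20(1-\kappa)^{-1}(1+w)^{-p-1}\|\dot\Psi\|_{\HS}^2.
\]
Since $f_\theta>0$, the operator $\Psi$ is injective. So the operators $T\Psi$ are
dense among the Hilbert--Schmidt operators. Lemma \ref{score} extends the last
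bound to every $\dot\Psi$, and the theorem follows from \eqref{loss}.
\end{proof}

\subsection{Optimality of the exponential rate}
Let $d=1$ and $C_0(x)=(1-|x|)_+^2$. The spectral density of this kernel is
$f_0(\xi)=4(z-\sin z)/z^3$ with $z=2\pi\xi$. It is at most $2/3$, and it satisfies
\eqref{matern} with $\sigma=1$.

\begin{thm}\label{lower}
There is an absolute constant $C$ with the following property. Let $n\ge p\ge2$,
$D=[0,n)$ and $f_\theta(\xi)=f_0(\xi)(1+\theta\cos2\pi p\xi)$, $|\theta|<1/4$.
Then, at $\theta=0$,
\[
\cI^{(p)}=0,\qquad\cI\ge e^{-Cp}\,|D|\,\bar\cJ(0).
\]
\end{thm}
\begin{proof}
Assumption \ref{spectral} holds with $\kappa=5/6$, and $\bar\cJ(0)\le1$. The
derivative $\dot C(x)=\{C_0(x-p)+C_0(x+p)\}/2$ vanishes for $|x|\le p-1$. Expand
$\dot\rho(S)$ over permutations. A nonzero term needs a cycle with one step longer
than $p-1$ and all other steps shorter than $1$. This is impossible if $|S|\le p$.
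Hence $s\perp\cU_p$.

Put $k=\lceil4p/3\rceil-1$ and $h=(p-3/4)/k$. Then $0.6\le h\le0.75$ and
$3\le k+1\le2p$. Let $A_i=[ih,ih+1/20]$ and $x_i\in A_i$, $0\le i\le k$. The matrix
$(C_0(x_i-x_l))$ is tridiagonal, and $(\dot C(x_i-x_l))$ vanishes except at $(0,k)$
and $(k,0)$. Therefore
\[
(-1)^k\dot\rho(\{x_0,\dots,x_k\})=C_0(x_k-x_0-p)\prod_{i=1}^kC_0(x_i-x_{i-1})
\ge25^{-(k+1)}.
\]
So $U=\prod_i|X\cap A_i|$ satisfies $|\E[Us]|\ge500^{-2p}$. Since $\rho\le1$, its
second moment is at most that under a unit rate Poisson process, which is below
$1$. Sum the translates of $U$ over $\lfloor n/p\rfloor$ disjoint intervals of
length $p$. Lemma \ref{disjoint} and the Cauchy--Schwarz inequality give
$\cI\ge\lfloor n/p\rfloor500^{-4p}/12$.
\end{proof}

\section{Two step estimator of finite order}\label{est}
\subsection{Estimation method}
Let $\Theta\subset\R^q$ be compact and convex, and suppose that Assumption
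\ref{spectral} holds on a neighborhood of $\Theta$. We observe one realization of
the stationary DPP on $D_n=[0,n)^d$. Let $\mathcal T_{R,n}$ be the set of cubes
$Rz+D_R$, $z\in\mathbb Z^d$, contained in $D_n$, and let $N_n$ be their number.

Let $U$ be a vector of statistics of $X\cap D_R$ of order $p$, with bounded
weights. Suppose that its components and the constant $1$ are linearly
independent modulo null sets. Put
\[
m(\theta)=\E_\theta U,\qquad\Sigma(\theta)=\Var_\theta U,\qquad
\Gamma(\theta)=m'(\theta)^\top\Sigma(\theta)^{-1}m'(\theta),
\]
where $m'$ is the Jacobian matrix. Here $m$ and $\Sigma$ are given by integrals of
joint intensities of order at most $2p$. Finitely many distinct vectors $k_x$ are
linearly independent, so $j_\theta>0$ everywhere and $\Sigma(\theta)$ is
invertible. Let $\bar U_n$ be the average of the translates of $U$ over
$\mathcal T_{R,n}$.

\begin{defi}\label{estimator}
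Suppose that $m'$ has rank $q$ on $\Theta$. Let $\tilde\theta_n$ be a measurable
minimizer of $|\bar U_n-m(\theta)|$ over $\Theta$. The two step estimator of order
$p$ is
\[
\hat\theta_n^{(p)}=\tilde\theta_n+
\big(\Gamma^{-1}m'^\top\Sigma^{-1}\big)(\tilde\theta_n)\,
\big(\bar U_n-m(\tilde\theta_n)\big).
\]
\end{defi}
This is a generalized method of moments in the sense of Hansen (1982). We compare
it with the likelihood on the whole window. Write $s_D$ and $\cI_D$ for the score
and the information of $X\cap D$. Since $\Omega_\theta$ never vanishes,
$s_D\sqrt{j_\theta}$ is continuous in $\theta$ in $L^2(dY)$. So all second moments
of $(s_D,U)$ are continuous in $\theta$.

\begin{lem}\label{local}
Put $e_{R,n}=s_{D_n}-\sum_{D'\in\mathcal T_{R,n}}s_{D'}$. Then
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}
n^{-d}\,\E_\theta|e_{R,n}|^2=0.
\]
Moreover, $n^{-d}\cI_{D_n}(\theta)$ converges uniformly on $\Theta$ to a continuous
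matrix $\bar\cI(\theta)$.
\end{lem}
\begin{proof}
Fix one coordinate $e$ of $e_{R,n}$. By compactness, it suffices to consider a
sequence along which $\theta\to\theta_*$, $R\to\infty$ and $n/R\to\infty$. The
variable $e$ is linear in the partial derivative $h_\theta$ of $\sqrt{f_\theta}$.
Lemmas \ref{disjoint} and \ref{score} give $n^{-d}\E e^2\le C\|h\|^2$ for any real
direction $h\in L^2$. Since $\sqrt{f_\theta}\ge0$, the function $h_{\theta_*}$
vanishes a.e.\ on $\{f_{\theta_*}=0\}$. It is thus an $L^2$ limit of bounded
multiples of $\sqrt{f_{\theta_*}}$. So we may replace $h_\theta$ by
$b\sqrt{f_\theta}$, with a fixed bounded real function $b$.

For a window $D\ni x$, the conditional intensity $c_D(x|X\cap D)$ is the minimum of
$\langle a,M_Da\rangle$ over $a\in k_x+\mathrm{span}\{k_y:y\in X\cap D\}$. Let $a_D$
be the minimizer. We have $\dot k_y=bk_y$ and $\dot M_D=2M_DbM_D-bM_D-M_Db$.
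Differentiating the minimum gives
\[
\nabla_xs_D=\frac{\langle a_D,T_Da_D\rangle}{\langle a_D,M_Da_D\rangle},\qquad
T_D=2M_DbM_D.
\]
Take $D=D_n$. By Lemma \ref{poincare},
$\E e^2\le\int_D\E[c_D(x|X\cap D)(\nabla_xe)^2]\,dx$, and the integrand is uniformly
bounded. It is enough to show that it tends to $0$ along any sequence of points $x$
lying in cubes $D'\in\mathcal T_{R,n}$ at distance at least $\sqrt R$ from
$\partial D'$.

Translate $x$ to the origin. Then $M_D$ and $M_{D'}$ both converge strongly to
$M=(1-f_{\theta_*})^{-1}$, and $T_D-T_{D'}\to0$ strongly. Fix a ball $B$ centered at
the origin. The quotient above is homogeneous of degree zero in $a_D$ and
uniformly Lipschitz on the unit sphere. Hence
\begin{align}\label{four}
\sqrt{c_D}\,|\nabla_0e|\le C\big(&\|a_D-a_B\|+\|a_{D'}-a_B\|\\
&+\|(M_D-M_{D'})a_B\|+\|(T_D-T_{D'})a_B\|\big).\nonumber
\end{align}
The vector $a_B$ is bounded and continuous in $\theta$ for each configuration, and
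the law of $X\cap B$ is continuous in total variation. So the last two terms tend
to $0$ in $L^2$.

By \eqref{gnz} and continuity in $x$, we have $\E c_D=\E c_B=\int f_\theta$.
Pythagoras' theorem for the inner product $\langle\cdot,M_D\cdot\rangle$ gives
\[
\E\|a_D-a_B\|^2\le\E\big[\langle a_B,M_Da_B\rangle-c_D\big]
=\E\langle a_B,(M_D-M_B)a_B\rangle.
\]
The right side tends to $\delta(B)=\E_{\theta_*}\langle a_B,(M-M_B)a_B\rangle$, and
the same holds for $D'$.

Now let $B\uparrow\R^d$ at $\theta=\theta_*$. Let $a$ be the element of
$k_0+\overline{\mathrm{span}}\{k_y:y\in X\}$ that is $M$-orthogonal to this span.
Since $M_B\to M$ strongly, every weak limit point of $a_B$ equals $a$. Also
$\langle a_B,M_Ba_B\rangle=\langle M_Bk_0,a_B\rangle\to\langle a,Ma\rangle$, so
$a_B\to a$ in norm. Thus $\delta(B)\to0$ by bounded convergence. With \eqref{four},
this proves the first assertion.

Finally, $s_{D'}=\E[s_{D_n}|X\cap D']$, so
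$\cI_{D_n}=N_n\cI_{D_R}+\E[s_{D_n}e_{R,n}^\top]$. The first assertion and Lemma
\ref{score} show that $n^{-d}\cI_{D_n}$ is uniformly Cauchy.
\end{proof}

\subsection{Moment convergence of the estimator}
The matrix $\bar\cI(\theta)^{-1}$ is the limiting Cram\'er--Rao bound. Let
$\varepsilon_p>0$ be such that $\cI-\cI^{(p)}\preceq\varepsilon_p\cJ$ for all cubes
and all $\theta\in\Theta$. By Theorem \ref{main} we can always take
$\varepsilon_p=Ce^{-c\sqrt p}$, with constants depending on $\kappa$. If
\eqref{matern} holds on $\Theta$ with a fixed $\gamma$ and with $\sigma$ in a compact
subset of $(d/2,\infty)$, we can take $\varepsilon_p=Ce^{-cp}$.

\begin{thm}\label{moment}
Suppose that distinct points of $\Theta$ give distinct laws, and that $\bar\cI$ is
positive definite on $\Theta$. Then there is $p_0$ such that, for each $p\ge p_0$,
one can choose $R$ and $U$, independent of $n$ and $\theta$, with the following
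property. For every $\theta\in\Theta$ and every continuous function $\phi$ of
polynomial growth,
\[
\lim_{n\to\infty}\E_\theta\Big[\phi\big(\sqrt{|D_n|}\,(\hat\theta_n^{(p)}-\theta)
\big)\Big]=\E[\phi(u)],\qquad u\sim N(0,V_p(\theta)),
\]
where $V_p(\theta)$ is invertible and
\[
\bar\cI(\theta)-\frac{10\,\varepsilon_p}{1-\kappa}\,\bar\cJ(\theta)
\preceq V_p(\theta)^{-1}\preceq\bar\cI(\theta).
\]
\end{thm}
\begin{proof}
\emph{Choice of $U$.} Consider the compact set of triples $(\theta,\theta',a)$ with
$\theta,\theta'\in\Theta$, $|a|=1$ and $\theta-\theta'=|\theta-\theta'|a$. For each
triple there is a statistic of finite order on a cube, with bounded weight, whose
mean $m_0$ satisfies
\[
\int_0^1a^\top\partial_\theta m_0(\theta'+r(\theta-\theta'))\,dr\ne0.
\]
For $\theta\ne\theta'$, this holds because the joint intensities determine the
law. For $\theta=\theta'$, it follows from $a^\top\bar\cI a>0$ and Theorem
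\ref{main}. The integral is continuous in the triple, so finitely many statistics
suffice. Let $p_0$ be their largest order, and include them in $U$. Then $m'$ has
rank $q$, and for some $c_0>0$,
\begin{equation}\label{lip}
|m(\theta)-m(\theta')|\ge c_0|\theta-\theta'|,\qquad\theta,\theta'\in\Theta.
\end{equation}

Fix $p\ge p_0$. The matrix $\bar\cJ\succeq(1-\kappa)^3\bar\cI$ is uniformly
positive definite. By Lemma \ref{local}, choose $R$ so large that $D_R$ contains
the cubes just used and $n^{-d}\Var e_{R,n}\preceq\varepsilon_p\bar\cJ$ on $\Theta$
for all large $n$. For each $\theta$ there is a vector $U^\theta$ of statistics of
order $p$, with bounded weights, such that
$2\varepsilon_pR^d\bar\cJ-\Var(s_{D_R}-U^\theta)$ is positive definite at $\theta$.
This persists on a neighborhood of $\theta$. Add the statistics from a finite
subcover to $U$, and discard affinely dependent components. This changes
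\eqref{lip} only through $c_0$. The projection $\pi=m'^\top\Sigma^{-1}(U-m)$ of
$s_{D_R}$ now satisfies
\begin{equation}\label{block}
\Var_\theta(s_{D_R}-\pi)\preceq2\varepsilon_pR^d\bar\cJ(\theta),\qquad
\theta\in\Theta.
\end{equation}

\emph{Limit of $\bar U_n$.} Increasing functions of a Hermitian DPP on disjoint
sets have nonpositive covariance (Ghosh, 2015; Lyons, 2014). So the translates of
a statistic \eqref{U} with bounded $g\ge0$ form a stationary negatively associated
field with all moments finite. Its covariances at nonzero lags are nonpositive.
They are summable, because variances of sums are nonnegative. Centered negatively
associated variables $\xi_l$ satisfy
\begin{gather*}
\Big|\E e^{i\sum_l\xi_l}-\prod_l\E e^{i\xi_l}\Big|
\le\sum_{l<l'}|\Cov(\xi_l,\xi_{l'})|,\\
\E\Big|\sum_l\xi_l\Big|^k\le C_k\Big\{\Big(\sum_l\E\xi_l^2\Big)^{k/2}
+\sum_l\E|\xi_l|^k\Big\},\qquad k\ge2,
\end{gather*}
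by Newman (1984) and Shao (2000), respectively. The first inequality, applied to
sums over large fixed blocks, gives the central limit theorem over cubes. The
second then gives convergence of all moments.

Split each weight of $U$ into its positive and negative parts. The moments of a
linear combination of the resulting statistics are polynomials in its
coefficients. They converge to Gaussian moments for nonnegative coefficients, and
hence for all coefficients. Thus $\sqrt{N_n}(\bar U_n-m(\theta))$ converges to a
centered Gaussian vector, with all moments.

\emph{Limit of the estimator.} Put $z_n=\bar U_n-m(\theta)$. By \eqref{lip},
$|\tilde\theta_n-\theta|\le2|z_n|/c_0$. The matrix
$\Lambda=\Gamma^{-1}m'^\top\Sigma^{-1}$ is continuous on $\Theta$, and
$\Lambda m'=I$. Therefore
\[
|\hat\theta_n^{(p)}-\theta|\le C|z_n|,\qquad
\hat\theta_n^{(p)}-\theta=\Lambda(\theta)z_n+o(|z_n|).
\]
This proves the moment convergence. Let $T_n$ be the sum of the translates of $\pi$
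over $\mathcal T_{R,n}$. Then $\Lambda z_n=(N_n\Gamma)^{-1}T_n$, so $V_p$ is the
limit of $V_{p,n}=n^d(N_n\Gamma)^{-1}\Var(T_n)(N_n\Gamma)^{-1}$.

Since $\E[s_{D_n}T_n^\top]=N_n\Gamma$, the matrix $n^dV_{p,n}^{-1}$ is the
covariance of the projection of $s_{D_n}$ onto the span of $T_n$. Hence
\[
\cI_{D_n}-\Var(s_{D_n}-T_n)\preceq n^dV_{p,n}^{-1}\preceq\cI_{D_n}.
\]
By Lemma \ref{disjoint}, \eqref{block} and the choice of $R$, for large $n$,
\[
\Var(s_{D_n}-T_n)\preceq2\Var e_{R,n}
+\frac{8\varepsilon_p}{1-\kappa}N_nR^d\bar\cJ
\preceq\frac{10\,\varepsilon_p}{1-\kappa}\,n^d\bar\cJ.
\]
Divide by $n^d$ and let $n\to\infty$.
\end{proof}

\section{Examples}\label{ex}
Consider the Gaussian, Cauchy and Whittle--Mat\'ern families of Lavancier et al.\
(2015):
\begin{gather*}
C^G_\theta(x)=\lambda e^{-|x|^2/\alpha^2},\qquad
C^C_\theta(x)=\lambda(1+|x|^2/\alpha^2)^{-\nu-d/2},\\
f^M_\theta(\xi)\propto(1+|2\pi\alpha\xi|^2)^{-\nu-d/2},\qquad
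\int f^M_\theta=\lambda.
\end{gather*}
The Laplace kernel is the case $\nu=1/2$ of the last family. All parameters,
including $\nu$, may be unknown. Let $\Theta$ be a compact convex set of positive
parameters on which $f_\theta(0)=\max f_\theta<1$.

In each case $f_\theta$ is positive and smooth in $\theta$. The function
$|\partial_\theta\log f_\theta|$ grows at most polynomially in $\xi$ for the first
two families, whose spectral densities decay at least exponentially. It grows at
most logarithmically for the third. So Assumption \ref{spectral} holds.

Since $C_\theta>0$, the first two joint intensities determine $C_\theta$, and hence
$\theta$. Suppose that $a^\top\bar\cI a=0$. Lemma \ref{disjoint} and the
Cauchy--Schwarz inequality, applied to sums over cubes, show that all joint
intensities have derivative zero in the direction $a$. Then
$a^\top\partial_\theta C_\theta=0$, which forces $a=0$ in these families.

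Theorem \ref{moment} therefore applies, with $p_0=2$. To achieve
$V_p\preceq(1+\varepsilon)\bar\cI^{-1}$ on $\Theta$, an order
$p=O(\log^2(1/\varepsilon))$ suffices for the Gaussian and Cauchy families. This
includes the Cauchy shape parameter singled out by Fujimori et al.\ (2019). For the
Whittle--Mat\'ern family, $p=O(\log(1/\varepsilon))$ suffices.

\begin{rem}
The results concern optimally weighted statistics of order $p$. We do not claim
that the particular weights of a composite likelihood attain $\cI^{(p)}$. The
constants have not been optimized, and they give no numerical guidance for small
$p$. By Theorems \ref{main} and \ref{lower}, the worst loss relative to $\cJ$, over
all models with a given $\kappa\in[5/6,1)$, lies between $e^{-Cp}$ and
$Ce^{-c\sqrt p}$. We do not know whether the exponential rate holds without
\eqref{matern}.
\end{rem}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
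\setlength{\itemsep}{0pt}}\small
\item Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound
on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\item Biscio, C.A.N. and Lavancier, F. (2017). Contrast estimation for parametric
stationary determinantal point processes. \emph{Scand. J. Stat.} 44.
\item Bizeul, P. (2026). Gaussian-rate polynomial approximation for strongly
log-concave measures. arXiv:2612.44755.
\item Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap
estimates for interacting particle systems via a Bochner-type identity.
\emph{J. Funct. Anal.} 232.
\item Chandrasekaran, G., Gaitonde, J., Moitra, A. and Vasilyan, A. (2026).
Low-degree learning from localization schemes. arXiv:2604.06109.
\item Chen, Z. and Wang, S. (2026). High-dimensional ultra-log-concave
distributions. arXiv:2609.23994.
\item Deng, C., Guan, Y., Waagepetersen, R. and Zhang, J. (2017). Second-order
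quasi-likelihood for spatial point processes. \emph{Biometrics} 73.
\item Fujimori, K., Sakamoto, S. and Shimizu, Y. (2019). Moment convergence of the
generalized maximum composite likelihood estimators for determinantal point
processes. arXiv:1909.01211.
\item Georgii, H.-O. and Yoo, H.J. (2005). Conditional intensity and Gibbsianness
of determinantal point processes. \emph{J. Stat. Phys.} 118.
\item Ghosh, S. (2015). Determinantal processes and completeness of random
exponentials: the critical case. \emph{Probab. Theory Related Fields} 163.
\item Guan, Y. (2006). A composite likelihood approach in fitting spatial point
process models. \emph{J. Amer. Statist. Assoc.} 101.
\item Guan, Y., Jalilian, A. and Waagepetersen, R. (2015). Quasi-likelihood for
spatial point processes. \emph{J. R. Stat. Soc. B} 77.
\item Hansen, L.P. (1982). Large sample properties of generalized method of
moments estimators. \emph{Econometrica} 50.
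\item Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian
convolution. arXiv:2107.09496.
\item Kondratiev, Y., Kuna, T. and Ohlerich, N. (2013). Spectral gap for Glauber
type dynamics for a special class of potentials. \emph{Electron. J. Probab.} 18.
\item Lavancier, F., M{\o}ller, J. and Rubak, E. (2015). Determinantal point
process models and statistical inference. \emph{J. R. Stat. Soc. B} 77.
\item Lavancier, F., Poinas, A. and Waagepetersen, R. (2021). Adaptive estimating
function inference for non-stationary determinantal point processes.
\emph{Scand. J. Stat.} 48.
\item Lyons, R. (2014). Determinantal probability: basic properties and
conjectures. \emph{Proc. ICM Seoul}, Vol. IV.
\item Macchi, O. (1975). The coincidence approach to stochastic point processes.
\emph{Adv. Appl. Probab.} 7.
\item Newman, C.M. (1984). Asymptotic independence and limit theorems for
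positively and negatively dependent random variables. In \emph{Inequalities in
Statistics and Probability}, IMS Lecture Notes 5.
\item Poinas, A. and Lavancier, F. (2023). Asymptotic approximation of the
likelihood of stationary determinantal point processes. \emph{Scand. J. Stat.} 50.
\item Shao, Q.-M. (2000). A comparison theorem on moment inequalities between
negatively associated and independent random variables. \emph{J. Theoret.
Probab.} 13.
\item Soshnikov, A. (2000). Determinantal random point fields. \emph{Russian Math.
Surveys} 55.
\end{list}
\end{document}
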